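# On Maximum Coverage in the Set-Streaming Model: A Randomized 4/9-Approximation with k Stored Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the set-streaming model, sets over a universe of nonnegatively weighted elements arrive one at a time, and a set that is not stored is lost. Saha and Getoor gave a $\frac14$-approximation for maximum $k$-coverage that stores only the $k$ sets of its current solution. Under this restriction, the best published factor for large $k$ is about $0.3178$. We give a randomized algorithm with factor $\frac49 \approx 0.444$ for every $k$. The guarantee holds in expectation, after every arrival, when the sets are given explicitly and the stream is fixed in advance. Besides its $k$ sets, the algorithm keeps $O(n\log 2k)$ bits of counters and $O(k)$ further words, where $n$ is the number of elements. A known construction shows that no algorithm storing $k$ sets has a factor above $\frac12+o(1)$ as $k$ grows.

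## 1 Introduction

Many monitoring tasks require a small selection to be maintained from a long stream of candidates. For example, a reader may wish to follow at most $k$ blogs that together cover as many topics of interest as possible, while a crawler keeps discovering new blogs. Each blog is a set of topics, so this is a maximum coverage problem in which the sets arrive online.

Saha and Getoor [14] introduced the *set-streaming* model (SS-model) for such tasks. They call an algorithm optimal in space if the only sets it keeps are those of its current solution. Such an algorithm must decide at once whether to take a new set, and it can never recover a set that it has rejected or dropped. Their main theorem gives a factor of $\frac14$ under this restriction. Chan, Huang, Jiang, Kang and Tang [6] raised the factor to at least $0.2959$ for all $k$, tending to $0.3178$ as $k$ grows.

Threshold algorithms reach $\frac12-\varepsilon$ [2, 11], but they store more than $k$ sets. The right threshold is not known in advance, so they keep a separate solution for each guess. We show that most of their advantage survives with only $k$ sets. Each threshold receives a thin share of one common fractional solution, and we store a random sample of that solution.

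**Contributions:**

1. We give a randomized single-pass algorithm for weighted maximum $k$-coverage that stores at most $k$ sets, together with a small amount of side information (Section 2.3).
2. We prove that on every stream fixed in advance, and for every $k$, its expected coverage is at least $\frac49$ of the optimum (Section 2.4, Theorem 2.1). The algorithm has a precision parameter $N$. The choice $N=O(1/\varepsilon)$ gives $\frac49-\varepsilon$, and a large absolute constant gives $\frac49$.

For comparison, Section 2.5 adapts the known $\frac12$ barrier of [8] to the model used here.

## 2 Maximum Coverage in the Set-Streaming Model

We first define the problem and the model and discuss earlier work. We then give the algorithm and its analysis.

### 2.1 Background

**DEFINITION 1. Maximum-$k$ Coverage (*MC-k*).** *The input is a universe $\mathcal E$ of $n$ elements, weights $w:\mathcal E\to\mathbb R_{\ge0}$, a collection of subsets of $\mathcal E$, and an integer $k\ge1$. The task is to choose at most $k$ of the subsets so that their union has the largest possible weight.*

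We write $w(S)=\sum_{u\in S}w(u)$. We write $OPT$ for the optimum over the sets that have arrived so far.

### 2.2 The Set-Streaming Model & Related Work

The universe, the weights and $k$ are known at the start. The sets arrive in an arbitrary order, each as a list of its elements.

**DEFINITION 2.** *An algorithm* stores $k$ sets *if it maintains a solution $T_{curr}$ of at most $k$ sets and, when a set $S$ arrives, replaces $T_{curr}$ by a subcollection of $T_{curr}\cup\{S\}$. It has* factor $\alpha$ *if, for every stream fixed independently of its random choices, the expected weight covered by $T_{curr}$ is at least $\alpha\cdot OPT$ after every arrival.*

This is also called the online model with preemption, or with free disposal [3, 6]. An algorithm may keep side information, but cannot use it to bring a discarded set back.

The algorithm of [14] swaps in a new set when its gain is at least twice the loss. Ausiello et al. [1] study another swap rule, whose factor is also $\frac14$ for large $k$. The factor $\frac14$ was extended to monotone submodular functions in [5, 3], and Rawitz and Rosén [13] treat sets with costs. The factor $0.3178$ of Chan et al. [6] is also approached by a simple algorithm of Dütting et al. [7]. Both algorithms are deterministic and apply to all monotone submodular functions. Both use side information, which for coverage includes the union of all sets ever accepted. Keeping the heaviest set gives $1/k$, so our result is of interest for $k\ge3$.

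Higher factors are known in more permissive models. Badanidiyuru et al. [2] obtain $\frac12-\varepsilon$ with $O(\varepsilon^{-1}k\log k)$ stored sets, and Kazemi et al. [11] with $O(k/\varepsilon)$. McGregor and Vu [12] reduce the number of bits needed for coverage. These algorithms keep several candidate solutions and do not satisfy Definition 2. Feldman et al. [8] show that $\frac12$ is optimal for small-memory streaming with a value oracle. If earlier sets may be recalled, then $1-1/e-\varepsilon$ is possible with $O(1/\varepsilon)$ changes per arrival [9]. Under a partition matroid constraint, in contrast, $0.3178$ is optimal for single-pass coverage with memory nearly linear in the rank [10].

We use several known ideas. Running geometrically spaced thresholds in parallel and abandoning the low ones comes from [2, 11]. Element prices that change with use are standard in online primal-dual algorithms [4]. Rounding a preemptive fractional solution online, by sampling, was used for partition matroids in [6]. What is new here is the pooling of all thresholds into one solution of size $k$, and an analysis that charges many thresholds together to each element.

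### 2.3 Online Maximum-k Coverage

Fix an integer $N\ge8$ and put

$$q=1+\frac1N,\qquad X=2.3185,\qquad M=\lfloor N^2/X\rfloor,\qquad K=Mk .$$

**Levels and prices.** Every integer $j$ is a *level*, with threshold $q^j$. Level $j$ has a counter $n_j(u)\in\{0,\dots,N\}$ for each element $u$, initially $0$. The *price* of a set $S$ at level $j$ is

$$p_j(S)=\sum_{u\in S}w(u)\Bigl(1-\frac{n_j(u)}N\Bigr)^2 .$$

While the price of the arriving set $S$ exceeds $q^j$, level $j$ creates a *token* $(S,j)$ and advances its counters on $S$. A token stands for a fraction $1/M$ of its set.

**The table.** All levels share a table of $K$ cells, each holding one token. Initially the cells hold dummy tokens $(\emptyset,-\infty)$, created in some fixed order. The *floor* $c$ is the lowest level present in the table. Only levels above the floor may create tokens. A new token overwrites the most recently created token of level $c$ that is still in the table.

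To save space, we also ignore thresholds that are negligible compared with $W$, the largest weight of a set seen so far. Initially $W=0$.

**The solution.** Before the stream starts, we mark $k$ cells, chosen independently and uniformly at random with repetition. The solution $T_{curr}$ consists of the sets of the non-dummy tokens in the marked cells. The marks have no effect on the counters or on the table.

**Algorithm 2.1:** POOLED-THRESHOLDS($S$)

```
if w(S) = 0 then return T_curr
W <- max(W, w(S))
d <- the largest integer with q^d <= W/(Nk)
for each integer j > d with q^j < w(S), in decreasing order
    while j > c and p_j(S) > q^j
        overwrite the newest token of level c by (S, j)
        c <- the lowest level in the table
        for each u in S
            n_j(u) <- min(N, n_j(u) + 1)
T_curr <- the sets in the marked cells
return T_curr
```

A cell can only change to the set that has just arrived, so the algorithm stores $k$ sets in the sense of Definition 2.

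The update never looks at the set of an old token. For an unmarked cell we therefore record only the level of its token and its position in that level's order of creation. This takes $O(kN^2)$ words. Counters are needed only for levels with $W/(Nk)<q^j<W$, since lower levels are never used again and higher ones are still zero. There are $O(N\log(Nk))$ such levels, and each has $n$ counters of $O(\log N)$ bits.

A while loop runs at most $N$ times, since after $N$ rounds the price of $S$ is zero. An update thus needs $O(N^2\log(Nk))$ price evaluations and priority queue operations.

### 2.4 Analysis of *MC-k* in the SS-Model

We describe each element by a *profile*, which records how many tokens contain it at each level. We charge $OPT$ to the elements according to their profiles. We then show that the charge per unit weight on an element is at most $\frac94$ times the probability that it is covered.

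Fix a moment after an update at which $OPT>0$, and let $f=\max(c,d)$. For $j\ge f$, let $t_j$ be the number of tokens of level $j$ in the table. Let $m_j(u)$ be the minimum of $N$ and the number of these tokens whose set contains $u$. Put $r_j(u)=1-m_j(u)/N$. None of these quantities is random.

**LEMMA 2.1.** *(a) If $j>f$, then every set $S$ seen so far satisfies $\sum_{u\in S}w(u)\,r_j(u)^2\le q^j$.*

*(b) If $j\ge f$, then $t_j\,q^j\le\frac{N+2}{3}\sum_{u\in\mathcal E} w(u)\bigl(1-r_j(u)^3\bigr)$.*

*Proof:* Neither $c$ nor $d$ ever decreases. Tokens of level $j$ are created only while $c<j$. They are overwritten only while $c=j$, and then in reverse order of creation. So the tokens of level $j$ in the table are the first $t_j$ that this level created, and $m_j(u)$ is the value that $n_j(u)$ had after these $t_j$ creations.

(a) Since $j>c$, no token of level $j$ has been overwritten, and so $m_j=n_j$. When $S$ was processed, we had $j>c$ and $j>d$ throughout. Hence either $w(S)\le q^j$, or the while loop of level $j$ ended with $p_j(S)\le q^j$. Prices never increase, which proves (a).

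(b) Each of the $t_j$ tokens had price above $q^j$ when it was created. Summing these inequalities, with $x_i=1-i/N$, gives

$$t_j\,q^j\le\sum_u w(u)\sum_{i=0}^{m_j(u)-1}x_i^2 .$$

Since $x_i-x_{i+1}=1/N$, we have

$$3x_i^2=N(x_i^3-x_{i+1}^3)+(x_i-x_{i+1})(2x_i+x_{i+1})\le N(x_i^3-x_{i+1}^3)+2(x_i^2-x_{i+1}^2).$$

With $r=r_j(u)$, the inner sum is therefore at most $\frac N3(1-r^3)+\frac23(1-r^2)\le\frac{N+2}3(1-r^3)$. ∎

**Profiles and charges.** A *profile* is an integrable function $s:[0,\infty)\to[0,1]$. We always write $r=1-s$. Let $h=\ln q\le1/N$. The profile of an element $u$ is

$$s_u(\ell)=m_{f+i}(u)/N\qquad\text{for } ih\le\ell<(i+1)h,\quad i=0,1,2,\dots$$

We will average over thresholds with the density

$$a(\ell)=\frac{52}{27b}-\frac53e^{-\ell}\quad(0\le \ell\le b),\qquad\text{where } b=\ln\frac94=0.8109302\ldots$$

Direct calculation gives

$$0<a(\ell)<2,\qquad\int_0^ba(\ell)\,d\ell=1,\qquad\Lambda:=\int_0^ba(\ell)e^{\ell}\,d\ell=\frac{65}{27b}-\frac{5b}3<1.61716 .$$

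The constant $X$ was chosen so that

$$bX>1.88\qquad\text{and}\qquad\Lambda X/3<1.2498. \tag{2.1}$$

A profile receives two charges:

$$A(s)=\int_0^ba(\ell)\bigl(1-r(\ell)^2\bigr)d\ell,\qquad B(s)=\int_0^\infty e^{-\ell}\bigl(1-r(\ell)^3\bigr)d\ell .$$

The first measures how far the element's prices have fallen. The second measures the share of the table that the element has paid for.

**LEMMA 2.2.** $\bigl(1-\frac7N\bigr)OPT\le\sum_u w(u)\bigl(A(s_u)+1.2498\,B(s_u)\bigr)$.

*Proof:* Let $\rho=\frac{N+1}{N-2}$. We first show that

$$kq^f\le\frac{OPT}N+\rho\,\frac X3\sum_uw(u)B(s_u). \tag{2.2}$$

If $f=d$, then $kq^f\le W/N\le OPT/N$. Otherwise $f=c$, and $Mk=\sum_{i\ge0}t_{f+i}$. Note that $\int_{ih}^{(i+1)h}e^{-\ell}d\ell=q^{-i}/(N+1)$. Lemma 2.1(b) therefore gives

$$kq^f\le\frac{N+2}{3M}\sum_uw(u)\sum_{i\ge0}q^{-i}\bigl(1-r_{f+i}(u)^3\bigr)=\frac{(N+1)(N+2)}{3M}\sum_uw(u)B(s_u).$$

Since $XM>N^2-4$, inequality (2.2) follows.

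Now let $\ell\ge h$ and $j=f+\lfloor\ell/h\rfloor$, so that $j>f$ and $q^j\le q^fe^\ell$. Split the weight of each element covered by the optimum into $w(u)(1-r_j(u)^2)$ and $w(u)r_j(u)^2$. Applying Lemma 2.1(a) to each of the at most $k$ optimal sets, we get

$$OPT\le\sum_uw(u)\bigl(1-(1-s_u(\ell))^2\bigr)+kq^fe^{\ell}.$$

Multiply by $a(\ell)$ and integrate over $[h,b]$. As $\int_h^ba\ge1-2/N$, this yields

$$\Bigl(1-\frac2N\Bigr)OPT\le\sum_uw(u)A(s_u)+\Lambda\,kq^f .$$

By (2.2), (2.1) and $\Lambda<2$,

$$\Bigl(1-\frac4N\Bigr)OPT\le\rho\sum_uw(u)\bigl(A(s_u)+1.2498\,B(s_u)\bigr).$$

Finally, $(1-\frac4N)/\rho\ge(1-\frac4N)(1-\frac3N)\ge1-\frac7N$. ∎

**LEMMA 2.3.** *An element $u$ is covered by $T_{curr}$ with probability at least $1-\exp\bigl(-X\int_0^\infty s_u\bigr)$.*

*Proof:* Let $y$ be the number of cells whose set contains $u$. Then

$$y\ge\sum_{j\ge f}m_j(u)=\frac Nh\int_0^\infty s_u\ge N^2\int_0^\infty s_u\ge MX\int_0^\infty s_u .$$

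The table does not depend on the marks. So $u$ is uncovered with probability $(1-y/K)^k\le e^{-y/M}$. ∎

It remains to compare the two lemmas for a single profile. We split $A(s)+\frac54B(s)=G+H$, where

$$G=\int_0^b\Bigl[a(\ell)(1-r^2)+\frac54e^{-\ell}(1-r^3)\Bigr]d\ell,\qquad H=\frac54\int_b^\infty e^{-\ell}(1-r^3)\,d\ell .$$

**Charge from the low levels.** We show that, among profiles with a given mean on $[0,b]$, the constant profile nearly maximizes $G$.

**LEMMA 2.4.** *Let $\bar s=\frac1b\int_0^bs$ and $E=\frac94e^{-1.88\bar s}$. Then $G\le\frac94-\frac59$ and $G\le\frac94-E$. If $\bar s\ge0.55$, then also $G\le\frac94-E-\frac1{72}$.*

*Proof:* Since $\int_0^be^{-\ell}d\ell=\frac59$, we have $G\le1+\frac{25}{36}=\frac94-\frac59$. For the other bounds there are two cases.

*Case 1: $\bar s\le0.01$.* We have $1-r^2\le2s$ and $1-r^3\le3s$. Also $2a(\ell)+\frac{15}4e^{-\ell}=\frac{104}{27b}+\frac5{12}e^{-\ell}$. Hence

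$$G\le\Bigl(\frac{104}{27}+\frac{5b}{12}\Bigr)\bar s\le4.19\,\bar s .$$

From $1-e^{-y}\ge y-y^2/2$ we get $\frac94-E\ge4.23\,\bar s\,(1-0.94\bar s)\ge4.19\,\bar s$, as required.

*Case 2: $\bar s>0.01$.* Let $\bar r=1-\bar s$. Let $z(\ell)=e^{-\ell}-\frac5{9b}$, so that $\int_0^bz=0$ and $a=\frac1b-\frac53z$. Then

$$G=\frac1b\int_0^bg(r)\,d\ell+\int_0^bz\,\psi(r)\,d\ell,$$

where

$$g(r)=(1-r^2)+\frac{25}{36}(1-r^3),\qquad\psi(r)=\frac54(1-r^3)-\frac53(1-r^2).$$

Put $D=\bigl(\int_0^b(r-\bar r)^2d\ell\bigr)^{1/2}$ and $\kappa=1+\frac{25}{18}\bar r$. The identity

$$g(r)=g(\bar r)+g'(\bar r)(r-\bar r)-\Bigl(1+\frac{25}{36}(r+2\bar r)\Bigr)(r-\bar r)^2$$

shows that the first term of $G$ is at most $g(\bar r)-\kappa D^2/b$.

On $[0,1]$, the derivative $\psi'(r)=\frac{10}3r-\frac{15}4r^2$ lies in $[-\frac5{12},\frac{20}{27}]$. The second term of $G$ equals $\int_0^bz\,(\psi(r)-\psi(\bar r))\,d\ell$. By the Cauchy–Schwarz inequality it is at most $\frac{20}{27}D\sqrt V$, where $V=\int_0^bz^2$. Here $bV=\frac{65b}{162}-\frac{25}{81}<0.01674$. Maximizing over $D$, we obtain

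$$G\le g(\bar r)+\Bigl(\frac{20}{27}\Bigr)^2\frac{bV}{4\kappa}\le g(\bar r)+\frac{0.0023}{\kappa}. \tag{2.3}$$

Define $\Delta(x)=\frac94(1-e^{-1.88x})-g(1-x)$ on $[0,1]$. Then (2.3) says that

$$\frac94-E-G\ge\Delta(\bar s)-\frac{0.0023}\kappa. \tag{2.4}$$

The derivatives of $\Delta$ are

$$\Delta'(x)=4.23\,e^{-1.88x}-2(1-x)-\tfrac{25}{12}(1-x)^2,$$

$$\Delta''(x)=-7.9524\,e^{-1.88x}+2+\tfrac{25}6(1-x).$$

We need the following evaluations.

| $x$ | $e^{-1.88x}$, to within $10^{-6}$ | consequence |
|---|---|---|
| $0$ | $1$ | $\Delta''<0$ |
| $0.01$ | $0.981376$ | $\Delta>0.0013$ |
| $1/3$ | $0.534370$ | $\Delta>0.0034$, $\ 0<\Delta'<0.0012$, $\ \Delta''>0$ |
| $0.55$ | $0.355582$ | $\Delta>0.021$ |
| $1$ | $0.152590$ | $\Delta''>0$ |

The function $\Delta''$ is concave. So there is an $x^*\in(0,\frac13)$ such that $\Delta$ is concave on $[0,x^*]$ and convex on $[x^*,1]$. The tangent at $\frac13$ gives $\Delta\ge0.003$ on $[x^*,1]$. Concavity then gives $\Delta(x)\ge0.0013$ whenever $0.01\le x\le x^*$. Moreover, $\Delta$ is increasing on $[\frac13,1]$, so $\Delta\ge0.021$ on $[0.55,1]$.

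We can now bound the right side of (2.4).

- If $\bar s\le\frac13$, then $\kappa\ge\frac{52}{27}$, and it is at least $0.0013-0.0012>0$.
- If $\bar s\ge\frac13$, it is at least $0.003-0.0023>0$.
- If $\bar s\ge0.55$, it is at least $0.021-0.0023>\frac1{72}$. ∎

**Charge from the high levels.** These levels occupy cells of the table, but their prices are not used in the bound on $OPT$.

**LEMMA 2.5.** *Let $\sigma=\int_b^\infty s$ and $v=e^{-X\sigma}$. Then $H\le\frac59(1-v)+\frac v{72}$ and $H\le0.76\,(1-v)$.*

*Proof:* We have $H=\frac59(1-J)$, where $J=\int_0^\infty e^{-x}r(b+x)^3dx$. The first claim is equivalent to $J\ge0.975\,v$.

Fix $L\ge0$ and let $\theta(x)=\min(1,e^{(x-L)/2})$. By convexity of the cube on $[0,1]$,

$$r^3\ge3\theta^2r-2\theta^3=3\theta^2-2\theta^3-3\theta^2s .$$

Also $e^{-x}\theta(x)^2\le e^{-L}$ for all $x\ge0$. Integrating against $e^{-x}$ gives

$$J\ge e^{-L}(3L-3-3\sigma)+4e^{-3L/2}.$$

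If $\sigma\ge\frac18$, take $L=\sigma+1$. Then

$$J\ge4e^{-3/2}e^{-3\sigma/2}\ge0.892\,e^{(X-1.5)/8}\,v\ge0.975\,v .$$

If $\sigma\le\frac18$, take $L=\frac12$. Then $J\ge0.979-1.82\,\sigma$. This linear function exceeds the convex function $0.975\,e^{-X\sigma}$ at $\sigma=0$. It also does so at $\sigma=\frac18$, where the two values are $0.7515$ and less than $0.74$. Hence it does so on all of $[0,\frac18]$, and the first claim follows.

For the second claim, let $y=X\sigma$. Suppose first that $y\le0.1$. From $1-r^3\le3s$ we get $H\le\frac53\sigma\le0.72\,y$. Since $1-v\ge0.95\,y$, this gives $H\le0.76(1-v)$. If $y\ge0.1$, then $v/(1-v)\le1/y\le10$, and the first claim gives $H\le(\frac59+\frac{10}{72})(1-v)\le0.76(1-v)$. ∎

**LEMMA 2.6.** *Every profile $s$ satisfies*

$$A(s)+\frac54B(s)\le\frac94\Bigl(1-\exp\Bigl(-X\int_0^\infty s\Bigr)\Bigr).$$

*Proof:* We have $\int_0^\infty s=b\bar s+\sigma$ and $bX>1.88$. So it suffices to prove $G+H\le\frac94-Ev$.

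If $\bar s\le0.55$, then $E>0.76$. Lemmas 2.4 and 2.5 give

$$G+H\le\frac94-E+E(1-v)=\frac94-Ev.$$

If $\bar s>0.55$, we combine two of the bounds on $G$ with weights $v$ and $1-v$, and add the first bound on $H$:

$$G+H\le v\Bigl(\frac94-E-\frac1{72}\Bigr)+(1-v)\Bigl(\frac94-\frac59\Bigr)+\frac59(1-v)+\frac v{72}=\frac94-Ev .\qquad∎$$

The main result now follows.

**THEOREM 2.1.** *Let $k\ge1$ and $N\ge8$. Algorithm 2.1 stores $k$ sets. For nonnegative weights and every stream of explicitly given sets fixed in advance, the expected weight covered after each arrival is at least*

$$\frac49\Bigl(1-\frac7N\Bigr)OPT .$$

*If $N\ge210000$, it is at least $\frac49\,OPT$. For fixed $N$, the side information consists of $O(n\log2k)$ bits and $O(k)$ words, and each update takes polynomial time.*

*Proof:* The bounds on space and time were shown in Section 2.3. Let $ALG$ be the expected weight covered. We may assume $OPT>0$. Lemmas 2.3 and 2.6 give

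$$\sum_uw(u)\Bigl(A(s_u)+\frac54B(s_u)\Bigr)\le\frac94\,ALG .$$

On $[0,b]$ we have $a(\ell)e^\ell\le4.5$, and $1-r^2\le1-r^3$ always holds. So $A\le4.5B$ for every profile. With $\eta=1/30000$, this gives $\eta(A+\frac54B)\le0.0002B$, that is,

$$A+1.2498\,B\le(1-\eta)\Bigl(A+\frac54B\Bigr).$$

Lemma 2.2 now yields

$$ALG\ge\frac49\cdot\frac{1-7/N}{1-\eta}\,OPT .$$

This implies the first bound. It also implies the second, because $7/N\le\eta$ for $N\ge210000$. ∎

### 2.5 The Limit of the Model

The barrier below is due in substance to Feldman, Norouzi-Fard, Svensson and Zenklusen [8], who state it for value oracles and bounded memory. We give a short version of their argument, to confirm that it also applies to explicit sets and unlimited side information.

**PROPOSITION 2.1.** *Every randomized algorithm that stores $k$ sets has factor at most $\frac12+o(1)$ as $k\to\infty$.*

*Proof:* Let $m=k^3$. Put $Q_i=\sqrt{1-i/(k+1)}$ for $0\le i\le k$, and $\pi_i=1-Q_i/Q_{i-1}$ for $1\le i\le k$. The elements are the binary $k\times m$ matrices. The weight of a matrix is its probability when the entries are independent and each entry of row $i$ is $1$ with probability $\pi_i$.

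Choose $j_1,\dots,j_k$ independently and uniformly from $\{1,\dots,m\}$. Round $i$ of the stream presents $S_{i,1},\dots,S_{i,m}$. The set $S_{i,j}$ consists of the matrices with a $1$ at $(i,j)$ and a $0$ at $(l,j_l)$ for every $l<i$. The sets $O_i=S_{i,j_i}$ are disjoint, and

$$w(O_i)=Q_{i-1}-Q_i\ge\frac1{2(k+1)Q_{i-1}} .$$

In particular $OPT\ge1-Q_k=1-o(1)$.

The first $i$ rounds do not depend on $j_i$. So the algorithm holds $O_i$ at the end of round $i$ with probability at most $k/m$. With probability at least $1-1/k$, its final solution therefore contains no $O_i$.

In that event, suppose the solution has $k_l$ sets from round $l$. The uncovered fraction of $O_i$ is $\prod_{l\le i}(1-\pi_l)^{k_l}$. We have $-\ln(1-\pi_l)\le\frac1{2(k+1-l)}$ and $\sum_l k_l\le k$, so the product of these $k$ fractions is at least $e^{-k/2}$. By the AM–GM inequality, the uncovered weight is at least

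$$\frac{k}{2(k+1)}\Bigl(\frac{(k+1)^k}{(k+1)!}\Bigr)^{1/(2k)}e^{-1/2}=\frac12-o(1).$$

The total weight is $1$. Hence some fixed choice of $j_1,\dots,j_k$ gives expected coverage at most $\frac12+o(1)$. ∎

## 3 Conclusion

For large $k$ and streams fixed in advance, the best factor for maximum coverage with $k$ stored sets lies between $\frac49$ and $\frac12+o(1)$. We have not determined its exact value. Our proof needs the marked cells to be independent of the stream, so it gives no bound for deterministic algorithms or adaptive streams. It also uses a counter for each element, so it does not apply to general submodular functions given by an oracle. Whether $\frac49$ can be reached in these settings is left for future work.

## References

[1] G. Ausiello, N. Boria, A. Giannakos, G. Lucarelli, and V. Th. Paschos. Online maximum k-coverage. *Discrete Applied Mathematics*, 160:1901–1913, 2012.

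[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: massive data summarization on the fly. In *KDD*, 2014.

[3] N. Buchbinder, M. Feldman, and R. Schwartz. Online submodular maximization with preemption. *ACM Transactions on Algorithms*, 15(3), 2019.

[4] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing problems. In *ESA*, pages 689–701, 2005.

[5] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. In *IPCO*, 2014.

[6] T-H. H. Chan, Z. Huang, S. H.-C. Jiang, N. Kang, and Z. G. Tang. Online submodular maximization with free disposal: randomization beats 1/4 for partition matroids. In *SODA*, 2017. arXiv:1610.07770.

[7] P. Dütting, F. Fusco, S. Lattanzi, A. Norouzi-Fard, and M. Zadimoghaddam. Consistent submodular maximization. In *ICML*, 2024. arXiv:2405.19977.

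[8] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *Journal of the ACM*, 2023. arXiv:2003.13459.

[9] S. Fu, Q. Zhang, and D. Tao. A sharp barrier of consistent submodular maximization: any improvement over $2-\sqrt2$ entails exponential queries or linear recourse. arXiv:2609.09986, 2026.

[10] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[11] E. Kazemi, M. Mitrovic, M. Zadimoghaddam, S. Lattanzi, and A. Karbasi. Submodular streaming in all its glory: tight approximation, minimum memory and low adaptive complexity. In *ICML*, 2019.

[12] A. McGregor and H. T. Vu. Better streaming algorithms for the maximum coverage problem. *Theory of Computing Systems*, 2019. arXiv:1610.06199.

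[13] D. Rawitz and A. Rosén. Online budgeted maximum coverage. In *ESA*, 2016.

[14] B. Saha and L. Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *SIAM International Conference on Data Mining*, 2009.
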